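# Truncation thresholds for the pointwise consistency of the histogram estimator of the covariance of the limit empirical process under association

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a strictly stationary associated sequence with a bounded density and $\mathrm{Cov}(X_1,X_{k+1})=O(k^{-a})$, $a>2$. The limit covariance of its empirical process contains a series, which Henriques and Oliveira estimate by adding histogram estimators of the first $q_n$ terms. They obtain strong consistency for $q_n=n^\beta$, $\beta<1/3$, when the covariances decrease geometrically. For nondecreasing $q_n\to\infty$ with $q_n=o(n)$, we prove that their estimator is strongly consistent at each fixed point, for all sequences as above, if and only if
$$q_n^3\log n/n^2\to0\qquad\text{and}\qquad\textstyle\sum_n q_n^{7-a}/n^4<\infty .$$
The critical value of $\beta$ is therefore $3/(7-a)$ for $2<a\le5/2$, and $2/3$ for $a\ge5/2$. In the second range we also find the almost sure upper limit of the error. Sufficiency rests on an inequality of Fuk–Nagaev type. An explicit example shows that the series condition is necessary.

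**Keywords:** association, empirical process, Fuk–Nagaev inequality, histogram estimator, strong consistency.

**AMS Classification:** 62G20, 60F15, 60E15.

## 1 Introduction, assumptions and definitions

Let $X_n$, $n\ge1$, be strictly stationary, with a continuous marginal distribution function $F$, and put
$$\varphi_k(s,t)=\mathrm P(X_1\le s,X_{k+1}\le t)-F(s)F(t).$$
When these functions are summable, the covariance of the empirical process converges to
$$\Gamma(s,t)=F(s\wedge t)-F(s)F(t)+\sum_{k=1}^\infty\varphi_k(s,t)+\sum_{k=1}^\infty\varphi_k(t,s).$$
We take the variables to be associated in the sense of Esary, Proschan and Walkup [4]: bounded coordinatewise increasing functions of finitely many of them are nonnegatively correlated. For uniform variables with $\mathrm{Cov}(X_1,X_{k+1})=O(k^{-a})$, weak convergence of the empirical process was proved by Yu [16] for $a>7.5$, by Shao and Yu [15] for $a>(3+\sqrt{33})/2$, and by Louhichi [12] for $a>4$.

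To use such a limit one has to estimate $\Gamma$. Henriques and Oliveira [6, 7] work with
$$\widehat\varphi_{k,n}(s,t)=\frac1{n-k}\sum_{i=1}^{n-k}I\{X_i\le s,\ X_{i+k}\le t\}-F_n(s)F_n(t),$$
where $F_n$ is the empirical distribution function, and truncate the series at a lag $q_n$. The resulting error is
$$\Delta_n(s,t)=\sum_{k=1}^{q_n}\widehat\varphi_{k,n}(s,t)-\sum_{k=1}^\infty\varphi_k(s,t).$$
In [7] they prove that $\Delta_n(s,t)\to0$ almost surely, using an exponential inequality in the manner of Ioannides and Roussas [10]. They verify their conditions for geometrically decreasing covariances and $q_n=n^\beta$, $\beta<1/3$. Their later paper [8] gives uniform rates and admits polynomially decreasing covariances. These results give sufficient conditions, and we know of no earlier determination of the admissible sequences $q_n$.

Under assumptions (A1)–(A3) below, Theorem 3 shows that the exact condition for pointwise strong consistency throughout the class is
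$$\frac{q_n^3\log n}{n^2}\longrightarrow0\qquad\text{and}\qquad\sum_n\frac{q_n^{7-a}}{n^4}<\infty .\tag{1}$$
For $q_n=\lfloor n^\beta\rfloor$ this means
$$\beta<\frac3{7-a}\quad\text{if }2<a\le\frac52,\qquad\qquad\beta<\frac23\quad\text{if }a\ge\frac52 .$$
So the exponent of [7] can be doubled, with $k^{-5/2}$ in place of a geometric decrease, and neither $2/3$ nor $5/2$ can be improved. By Theorem 2, the first condition in (1) is necessary for every individual sequence in the class, including independent ones. The restriction $a>2$ is natural, as $\Gamma$ may be infinite when $a=2$ (Section 4).

Both conditions come from the end of the sample. The first coordinate of the histogram omits the last $k$ observations, while $F_n(s)$ uses them. After summation over $k$, this leaves a weighted sum of the last $q_n$ indicators, which is renewed every $q_n$ steps. Its Gaussian fluctuations give the first condition, by the mechanism of Lai's law of the logarithm for delayed sums [11]. The second condition comes from rare stretches in which the observations lying within distance $h$ of $s$ cross $s$ together. Such a stretch changes the distribution function by order $h$, but contributes only order $h^4$ to the covariances.

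Theorem 1 provides the matching upper bound. For $2<a<3$, it bounds the tail at $x$ of a sum of $m$ centered indicators by a Gaussian term plus a multiple of $m^{4-a}x^{-4}$. This is the form of the inequalities of Fuk and Nagaev [5]. For comparison, Birkel's moment inequality [1], combined with Demichev's covariance estimate [3], gives moments of Gaussian size only for orders below $a$, which is not enough here.

### Assumptions

**(A1)** The sequence $X_n$, $n\ge1$, is strictly stationary, associated and square integrable, and $X_1$ has a bounded density.

**(A2)** $C(k)=\mathrm{Cov}(X_1,X_{k+1})=O(k^{-a})$, where $a>2$.

**(A3)** The positive integers $q_n$ are nondecreasing, $q_n\to\infty$ and $q_n/n\to0$.

In [7], $C(k)$ is also required to be nonincreasing. Our positive results do not need this, and our counterexamples satisfy it.

## 2 Notation and preliminary results

All the lemmas assume (A1) and (A2) with $2<a<3$. This is no restriction, since $a$ may always be decreased. The letter $c$ stands for positive constants that may depend on the law of the sequence and on parameters held fixed in an argument.

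We use two classical results. The first is Newman's inequality ([13]; see also [2, Chapter 1]). If $Z$ is a square integrable associated vector, and $f,g$ have Lipschitz constants $\alpha_i,\beta_i$ in the $i$th coordinate, then
$$|\mathrm{Cov}(f(Z),g(Z))|\le\sum_{i,j}\alpha_i\beta_j\,\mathrm{Cov}(Z_i,Z_j).\tag{2}$$
The second is the theorem of Newman and Wright [14]: a nondegenerate, strictly stationary, square integrable associated sequence with summable covariances satisfies Donsker's invariance principle.

By (2), the variables $F(X_i)$ again satisfy (A1) and (A2). In the proofs of Sections 2 and 3 we therefore take the $X_i$ uniform on $[0,1]$. Write
$$\xi_i(s)=I\{X_i\le s\}-F(s),\qquad\sigma^2(s)=\Gamma(s,s),$$
and, for weights $w_1,\dots,w_m\in[0,1]$,
$$W(s)=\sum_{i=1}^mw_i\xi_i(s),\qquad V(s)=\sigma^2(s)\sum_{i=1}^mw_i^2 .$$
Fix $b$ with $1<b<a/2$. The first lemma is a form of the estimate of Demichev [3], and we include a short proof.

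**Lemma 1** *For all $k\ge1$ and all $s,t$, we have $0\le\varphi_k(s,t)\le ck^{-b}$.*

**Proof:** Nonnegativity follows from association. Put $G(t)=\int_0^1\varphi_k(s,t)\,ds$, so that $\int_0^1G=C(k)$ by Hoeffding's identity. For $t'<t''$ in $[0,1]$, let $D(s)=\varphi_k(s,t'')-\varphi_k(s,t')$. This function vanishes at $0$ and $1$, and $D(s)+s(t''-t')$ is nondecreasing.

If $D(s_0)=d>0$, the graph of $D$ to the right of $s_0$ therefore lies above a triangle of height $d$ and base $d/(t''-t')$. If $D(s_0)<0$, the symmetric statement holds to the left. Hence
$$\sup|D|^2\le2(t''-t')\int_0^1|D|\le2(t''-t')\big(G(t')+G(t'')\big).$$
Given $t\in[0,1]$, put $t_0=0$ and choose $t_j\in[0,1]$ with $|t_j-t|\le2^{-j}$ and $G(t_j)\le2^jC(k)$. Then $|\varphi_k(s,t_{j+1})-\varphi_k(s,t_j)|\le3\sqrt{C(k)}$. Since $\varphi_k$ is $1$-Lipschitz in $t$, we get $\varphi_k(s,t)\le3j\sqrt{C(k)}+2^{-j}$. Take $j=\lceil a\log_2(k+1)\rceil$. ■

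It follows that $\sigma^2$ is bounded and continuous. As the covariances are nonnegative, $\mathrm{Var}\,W(s)\le V(s)$. Moreover,
$$\frac1m\mathrm{Var}\big(W(s)-W(s')\big)\le c\sum_{k\ge1}\min\big(|s-s'|,k^{-b}\big)\longrightarrow0\quad\text{as }s'\to s.\tag{3}$$

The next lemma separates distant blocks. It uses the covariances of the $X_i$, whose bound decreases faster than that of Lemma 1.

**Lemma 2** *Let $B(s)=\sum_{i\in T}w_i\xi_i(s)$, where $|T|\le m$ and $w_i\in[0,1]$. Let $y\in\mathbb R$, $z>0$ and $h=z/(2m)$. There is a function $J$ of $(X_i)_{i\in T}$ such that*
$$I\{B(s)>y\}\le J\le I\{B(s+h)>y-z\}.$$
*If $J_1,\dots,J_r$ are obtained in this way, with the same $m$ and $z$, from sets at mutual distance at least $g>0$, then*
$$\Big|\mathrm E\prod_lJ_l-\prod_l\mathrm EJ_l\Big|\le cr^2m^4g^{-a}z^{-4}.$$

**Proof:** Let $\psi$ equal $1$ up to $s$, vanish from $s+h$ on, and be linear in between. The sum $\widetilde B=\sum_{i\in T}w_i(\psi(X_i)-F(s))$ satisfies $B(s)\le\widetilde B\le B(s+h)+z/2$. Put $J=f(\widetilde B)$, where $f$ vanishes up to $y-z/2$, equals $1$ from $y$ on, and is linear in between. This gives the first assertion.

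Each $J_l$, and each product of distinct $J_l$, has Lipschitz constant $4m/z^2$ in every variable. Apply (2) to $\mathrm{Cov}(J_l,\prod_{l'>l}J_{l'})$ and sum over $l$. ■

**Lemma 3** *Let $\delta=(b-1)/4$ and $\ell=\lceil m^{1/4}\rceil$. Uniformly in $s$ and in the weights, for $y,z>0$,*
$$\mathrm P\big(W(s)>y+z\big)\le\exp\Big(-\frac{y^2}{2(V(s)+\ell y)}\Big)+\frac{cm^{1-\delta}}{z^2}.$$

**Proof:** Split $W(s)$ into sums $B_j$ over consecutive blocks of length $\ell$, the last possibly shorter. Let $W^*$ be the sum of independent copies of the $B_j$.

Let $(Y,Y')$ be a bounded associated pair, and $Y^*$ a copy of $Y'$ independent of $Y$. For $f\in C^2$,
$$\mathrm Ef(Y+Y')-\mathrm Ef(Y+Y^*)=\iint f''(u+v)\,\mathrm{Cov}\big(I\{Y>u\},I\{Y'>v\}\big)\,du\,dv,$$
which is at most $\|f''\|_\infty\mathrm{Cov}(Y,Y')$ in absolute value. Replacing the blocks one at a time, as in [13], gives
$$|\mathrm Ef(W(s))-\mathrm Ef(W^*)|\le\|f''\|_\infty\sum_{j<l}\mathrm{Cov}(B_j,B_l).$$
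By Lemma 1 the last sum is at most $cm\sum_kk^{-b}\min(1,k/\ell)\le cm^{1-\delta}$. Choose $f$ between the indicators of $(y+z,\infty)$ and $(y,\infty)$, with $|f''|\le cz^{-2}$, and apply Bernstein's inequality to $W^*$. ■

Association also gives a lower bound, which we need for triangular weights.

**Lemma 4** *Let $0<F(s)<1$. Along any sequence of triples $(m,s',x)$ with $m\to\infty$, $s'\to s$, $x/\sqrt m\to\infty$ and $x^2=O(m\log m)$,*
$$\mathrm P\Big(\sum_{i=1}^m\frac im\,\xi_i(s')>x\Big)\ge\exp\Big(-(1+o(1))\frac{3x^2}{2\sigma^2(s)m}\Big).$$

**Proof:** Write $\sigma=\sigma(s)>0$ and fix $u>6$. Put
$$r=\Big\lceil\frac{x^2}{\sigma^2m(u/3-2)^2}\Big\rceil,\qquad\ell=\lfloor m/r\rfloor,$$
so that $r\to\infty$ and $r=O(\log m)$. For $l\le r$, let $B_l$ be the part of the sum with $(l-1)\ell<i\le l\ell$. On this block $|i/m-l/r|\le2/r$ for large $m$. Together with (3), this shows that $B_l$ differs from $(l/r)\sum_i\xi_i(s)$, summed over the same block, by a centered variable of variance $o(\ell)$, uniformly in $l$.

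Let $\Phi$ be the standard normal distribution function. By the central limit theorem, for large $m$ and all $l\le r$,
$$\mathrm P\Big(B_l\ge\sigma\sqrt\ell\,\big(u(l/r)^2-1\big)\Big)\ge\tfrac12\big(1-\Phi(ul/r)\big)\ge\tfrac16e^{-(ul/r+1)^2/2}.$$
If all these events occur, the whole sum is at least $\sigma\sqrt\ell\,r(u/3-1)-r$, which exceeds $x$ for large $m$. By association, they all occur with probability at least $\exp(-r(u^2/6+cu))$ for large $m$, with $c$ absolute. Now let $u\to\infty$. ■

The last lemma is an elementary consequence of (2).

**Lemma 5** *Let $Z$ be a bounded associated vector, $v=\mathrm{Var}\sum_iZ_i$, and let $f_1,\dots,f_K$ be $L$-Lipschitz for the $\ell^1$ norm. Then*
$$\mathrm E\max_j|f_j(Z)-\mathrm Ef_j(Z)|\le L\sqrt v\,\lceil\log_2(2K)\rceil .$$

**Proof:** By (2), an $L$-Lipschitz function of $Z$ has variance at most $L^2v$. For two such functions,
$$\mathrm E\max(f,g)\le\max(\mathrm Ef,\mathrm Eg)+\tfrac12\mathrm E|f-g-\mathrm E(f-g)|\le\max(\mathrm Ef,\mathrm Eg)+L\sqrt v .$$
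Their maximum is again $L$-Lipschitz. Combine the $2K$ functions $\pm(f_j-\mathrm Ef_j)$ in pairs, repeatedly. ■

We close the section by decomposing the error. Fix $s,t$. Let $S_n$ and $S'_n$ be the partial sums of the $\xi_i(s)$ and of the $\xi_i(t)$, and let $M_n=\max_{j\le n}(|S_j|+|S'_j|)$. Define
$$R_{n,q}=\sum_{k=1}^q(S_n-S_{n-k})=\sum_{i=1}^qi\,\xi_{n-q+i}(s),\qquad L_q=\sum_{k=1}^qS'_k,$$
$$Q_{n,q}=\sum_{k=1}^q\frac1{n-k}\sum_{i=1}^{n-k}\big(\xi_i(s)\xi_{i+k}(t)-\varphi_k(s,t)\big).$$
Expanding the products in $\widehat\varphi_{k,n}$ gives
$$\widehat\varphi_{k,n}=\frac{\sum_{i\le n-k}\xi_i(s)\xi_{i+k}(t)}{n-k}+F(t)\Big(\frac{S_{n-k}}{n-k}-\frac{S_n}n\Big)+F(s)\Big(\frac{S'_n-S'_k}{n-k}-\frac{S'_n}n\Big)-\frac{S_nS'_n}{n^2}.$$
Use $\frac1{n-k}=\frac1n+\frac k{n(n-k)}$ in the two middle terms and sum over $k$. For $q=q_n\le n/2$ we obtain
$$\Delta_n=-\frac{F(t)R_{n,q}+F(s)L_q}n+Q_{n,q}+e_n,\qquad|e_n|\le c\,\frac{q^2M_n+qM_n^2}{n^2}+cq^{1-b}.\tag{4}$$

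## 3 Main results

We begin with the inequality. Its proof adapts an alternative that goes back to Hoffmann-Jørgensen [9]: a large sum has either one very large block or many moderately large ones.

**Theorem 1** *Suppose (A1) and (A2) hold with $2<a<3$. Fix $s$ and $\varepsilon>0$. There is a constant $c$ such that, for all $m\ge1$, all weights in $[0,1]$ and all $x>0$,*
$$\mathrm P\big(|W(s)|>x\big)\le c\exp\Big(-\frac{x^2}{2(V(s)+\varepsilon m)}\Big)+c\,\frac{m^{4-a}}{x^4},\tag{5}$$
$$\mathrm P\Big(\max_{j\le m}|S_j|>x\Big)\le c\exp\Big(-\frac{x^2}{cm}\Big)+c\,\frac{m^{4-a}}{x^4}.\tag{6}$$

**Proof:** Replacing $X_i$ by $1-X_i$ exchanges the two tails, so we treat the upper one. Let $\Psi$ be the right side of (5) with $c=1$. We prove $\mathrm P(W(s)>x)\le K\Psi$ by induction on $m$.

The probability vanishes for $x\ge m$. For $x^2<m$ we have $\Psi\ge e^{-1/(2\varepsilon)}$, and for $x<m\le m_0$ we have $\Psi\ge m_0^{-a}$. Taking $K$ large, we may thus assume $\sqrt m\le x<m$ and $m>m_0$. Neither $m_0$ nor the constants $c$ below depend on $K$.

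Choose an integer $d\ge2$ with $\delta d\ge1$. Then choose $0<\tau<1/(d+4)$ so small that
$$\frac{(1-(d+4)\tau)^2}{v+\varepsilon/2}\ge\frac1{v+\varepsilon}\qquad\text{for }0\le v\le\sigma^2(s).\tag{7}$$

*One large block.* Let $\alpha>0$ and $r\ge3$, and consider at most $r$ subintervals of $\{1,\dots,m\}$, each of length at most $2m/r$. By the induction hypothesis, the probability that the weighted sum over one of them exceeds $\alpha x$ is at most
$$Kr\Big[\exp\Big(-\frac{\alpha^2r\,x^2}{4(\sigma^2(s)+\varepsilon)m}\Big)+\frac{(2/r)^{4-a}}{\alpha^4}\,\frac{m^{4-a}}{x^4}\Big].$$
Since $x^2\ge m$ and $a<3$, this is at most $K\Psi/4$ for all $r\ge r(\alpha)$, where $r(\alpha)$ does not depend on $m$, $x$, $K$ or the weights.

Fix $r=r(\tau)$ and $r'=\max(r,r(\tau/r))$, and put $z=\tau x/r$. Cut $\{1,\dots,m\}$ into at most $r$ intervals of length $\lceil m/r\rceil$, the last possibly shorter. Remove the last $\lceil m/r'\rceil$ indices of each, or all of them if there are fewer. Let $B_l(s)$ be the weighted sums over the retained parts, which are at mutual distance at least $m/r'$.

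Outside an event of probability $K\Psi/2$, every $B_l(s)$ is at most $\tau x$ and every sum over a removed part is at most $z$.

*Many moderate blocks.* Suppose that these bounds hold and that $W(s)>x$. Let $\Lambda=\{l:B_l(s)>2z\}$. For $l\in\Lambda$, let $y_l\ge0$ be the largest multiple of $z$ with $B_l(s)>y_l+2z$. Then
$$y_l\le\tau x,\qquad\sum_{l\in\Lambda}y_l\ge(1-4\tau)x .$$
There are at most $(r+2)^r$ such patterns $(\Lambda,(y_l))$. For each of them, Lemmas 2 and 3 give
$$\mathrm P\big(B_l(s)>y_l+2z,\ l\in\Lambda\big)\le\prod_{l\in\Lambda}\Big[\exp\Big(-\frac{y_l^2}{2(V_l+\ell x)}\Big)+\rho\Big]+c\,\frac{m^{4-a}}{x^4}.$$
Here $\ell=\lceil m^{1/4}\rceil$, $\sum_lV_l\le V(s+h)$ with $h=z/(2m)$, and $\rho=cm^{1-\delta}x^{-2}\le1$.

Expand the product. A term with at least $d$ factors $\rho$ is at most $\rho^d\le cmx^{-4}\le c\Psi$. In any other term, the $y_l$ appearing in the exponentials add up to at least $(1-(d+4)\tau)x$. By the Cauchy–Schwarz inequality, such a term is at most
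$$\exp\Big(-\frac{(1-(d+4)\tau)^2x^2}{2(V(s+h)+r\ell x)}\Big).\tag{8}$$
If $x\le m^{2/3}$, the continuity of $\sigma^2$ gives $V(s+h)+r\ell x\le V(s)+\varepsilon m/2$ for large $m_0$. Then (8) is at most $\Psi$, by (7). If $m^{2/3}<x<m$, then (8) is at most $\exp(-m^{1/3}/c)\le cm^{-a}\le c\Psi$.

Altogether $\mathrm P(W(s)>x)\le(K/2+c)\Psi$. Taking $K\ge2c$ completes the induction and proves (5).

For (6), we may assume that $m$ is a power of $2$ and that $x^2\ge m$. Each $S_j$ is a sum over dyadic blocks, at most one of each length $m2^{-l}$. Put $\theta=(3-a)/8$. If the maximum exceeds $x$, then for some $l$ the sum over one of the $2^l$ blocks of that length exceeds $(1-2^{-\theta})2^{-l\theta}x$ in absolute value. By (5), this has probability at most
$$c\sum_{l\ge0}\Big[2^l\exp\Big(-\frac{2^{l(1-2\theta)}x^2}{cm}\Big)+2^{-l(3-a)/2}\,\frac{m^{4-a}}{x^4}\Big],$$
which gives (6). ■

From (6), and the Borel–Cantelli lemma along the powers of $2$,
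$$M_n=O_{\mathrm P}(\sqrt n),\qquad M_n=O\big(\sqrt{n\log\log n}\big)\quad a.s.\tag{9}$$
Inequality (6) also controls the quadratic term in (4).

**Lemma 6** *Let $\gamma=(a-2)/15$. For integers $N$ and $q$ with $N^{2/3}\le q\le N/4$,*
$$\mathrm E\max_{N/2\le n\le N}\ \max_{p\le q}|Q_{n,p}|\le cN^{-\gamma}\,\frac{q^{3/2}}N .$$

**Proof:** Let $Z=(\xi_1(s),\dots,\xi_N(s),\xi_1(t),\dots,\xi_N(t))$. This vector is associated, and the sum of its coordinates has variance at most $cN$. We have $Q_{n,p}=f_{n,p}(Z)-\mathrm Ef_{n,p}(Z)$, where
$$f_{n,p}(u,v)=\sum_{k\le p}\frac1{n-k}\sum_{i\le n-k}u_iv_{i+k}.$$
Each partial derivative of $f_{n,p}$ is a sum of at most $q$ consecutive coordinates, with monotone weights in $[0,4/N]$. In particular $f_{n,p}$ is $(4q/N)$-Lipschitz on $[-1,1]^{2N}$ for the $\ell^1$ norm.

Put $x=q^{3/2}N^{-1/2-2\gamma}\le q$. Cut the coordinates of $u$, and those of $v$, into consecutive blocks of length $q$, the last possibly shorter. Let $G$ be the convex subset of the cube on which all initial sums of all blocks are at most $x$ in absolute value.

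On $G$, a sum of at most $q$ consecutive coordinates is bounded by $3x$. By Abel summation, $f_{n,p}$ is then $(12x/N)$-Lipschitz on $G$. Let $\widetilde f_{n,p}$ extend its restriction to $G$ to the whole cube, with the same constant. Lemma 5 gives
$$\mathrm E\max_{n,p}\big|\widetilde f_{n,p}(Z)-\mathrm E\widetilde f_{n,p}(Z)\big|\le\frac{cx\log N}{\sqrt N}\le cN^{-\gamma}\,\frac{q^{3/2}}N .$$
Also $|f_{n,p}-\widetilde f_{n,p}|\le(16q/N)\,\mathrm{dist}_{\ell^1}(\cdot,G)$. A point is moved into $G$ by setting to zero the blocks that violate the constraint. So (6) yields
$$\mathrm E\max_{n,p}\big|f_{n,p}(Z)-\widetilde f_{n,p}(Z)\big|\le cq\,e^{-x^2/(cq)}+cq^{5-a}x^{-4}\le cN^{-2\gamma}.$$
Here we used $x^2/q\ge N^{1/3-4\gamma}$ and $q^{5-a}x^{-4}=q^{-1-a}N^{2+8\gamma}\le N^{-2\gamma}$. Since $q^{3/2}\ge N$, the lemma follows. ■

The next theorem concerns an individual sequence.

**Theorem 2** *Suppose (A1)–(A3) hold and $0<F(s),F(t)<1$. Put*
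$$\lambda=\limsup_{n\to\infty}\frac{q_n^3\log n}{n^2}\in[0,\infty].$$

*(a) $\Delta_n(s,t)\to0$ in probability if and only if $q_n^3/n^2\to0$.*

*(b) Almost surely, $\limsup_n|\Delta_n(s,t)|\ge\frac13F(t)\sqrt{\lambda\,\Gamma(s,s)}$.*

*(c) If $a\ge5/2$, or if the series in (1) converges, then*
$$\limsup_{n\to\infty}|\Delta_n(s,t)|=\tfrac13F(t)\sqrt{2\lambda\,\Gamma(s,s)}\qquad a.s.$$

**Proof:** If $a>5/2$, replace it by $5/2$. Write $\sigma=\sigma(s)$, $R_n=R_{n,q_n}$ and $\lambda_n=q_n^3\log n/n^2$.

*Convergence in probability.* The variances of $R_n$ and $L_{q_n}$ are $O(q_n^3)$. So if $q_n^3/n^2\to0$, then (4), (9) and Lemma 6 give $\Delta_n\to0$ in probability.

Now take a subsequence along which $q_n^3/n^2$ is bounded away from zero. By the same results, $Q_{n,q_n}+e_n=o_{\mathrm P}(q_n^{3/2}/n)$. By the invariance principle, $q_n^{-3/2}R_n$ and $q_n^{-3/2}L_{q_n}$ are asymptotically normal, with variances $\sigma^2(s)/3$ and $\sigma^2(t)/3$. They are associated, and their covariance is at most $c\sum_{k\ge n-2q_n}k^{-b}\to0$. Applying (2) to characteristic functions shows that they are asymptotically independent. Along the subsequence, therefore,
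$$\frac n{q_n^{3/2}}\,\Delta_n\ \xrightarrow{d}\ \mathcal N\Big(0,\ \frac{F(t)^2\sigma^2(s)+F(s)^2\sigma^2(t)}3\Big).$$
This proves (a). If $q_n^3/n^2$ is unbounded, it also shows that $\limsup|\Delta_n|=\infty$ almost surely, which gives (b) and (c) in that case.

From now on $q_n\le Kn^{2/3}$ for some $K\ge1$. Lemma 6 along $N=2^j$ gives $Q_{n,q_n}\to0$ almost surely. By (9), almost surely $e_n\to0$ and $|L_{q_n}|/n\le q_nM_{q_n}/n=o(\sqrt{\lambda_n})$. Hence
$$\Delta_n=-F(t)\,\frac{R_n}n+o\big(1+\sqrt{\lambda_n}\big)\qquad a.s.\tag{10}$$

*Lower bound.* Assume $\lambda>0$, and let $N$ run through a subsequence with $\lambda_N\to\lambda$. Fix $0<\varepsilon<1$ and $0<\kappa<(2a-3)/6$. Put $m=\lceil2KN^{2/3}\rceil$, $z=N^{1/3}$, and
$$n_j=N+2jm,\qquad x_j=\sigma\sqrt{\tfrac23\kappa\,q_{n_j}\log n_j},\qquad1\le j\le\frac{\varepsilon N}{2m}.$$
Since $q_N\le q_{n_j}\le m$, we have $z=o(x_j)$ uniformly in $j$.

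Apply Lemma 2 to the weighted sums $R_{n_j}/q_{n_j}$, at the point $s-z/(2m)$ and with $y=x_j$. We obtain variables $0\le J_j\le I\{R_{n_j}/q_{n_j}>x_j-z\}$. By Lemma 4, $\mathrm EJ_j\ge N^{-\kappa-o(1)}$ uniformly in $j$. Their sum $Y$ therefore satisfies $\mathrm EY\ge N^{1/3-\kappa-o(1)}$.

The index sets of $J_j$ and $J_l$ are at distance at least $|j-l|m$, so Lemma 2 gives
$$\mathrm{Var}\,Y\le\mathrm EY+cN^{1/3}m^{4-a}z^{-4}\le\mathrm EY+cN^{(5-2a)/3}.$$
By the choice of $\kappa$, this is $o((\mathrm EY)^2)$. Thus $\mathrm P(Y>0)\to1$.

Almost surely, then, for infinitely many $N$ there is an $n\in[N,(1+\varepsilon)N]$ with $R_n/n\ge(1-o(1))\sigma\sqrt{2\kappa\lambda_n/3}$. For this $n$ we have $\lambda_n\ge\lambda_N/(1+\varepsilon)^2$. Using (10) and letting $\varepsilon\to0$,
$$\limsup_n|\Delta_n|\ge F(t)\,\sigma\sqrt{2\kappa\lambda/3}\qquad a.s.$$
The value $\kappa=1/6$ is always allowed, and gives (b). When $a=5/2$, letting $\kappa\uparrow1/3$ gives the lower bound in (c). When $a<5/2$ and the series in (1) converges, the monotonicity of $q_n$ gives $q_n^{7-a}=o(n^3)$, so that $\lambda=0$.

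*Upper bound in (c).* We may assume $\lambda<\infty$. The series in (1) then converges in both cases, since for $a=5/2$ its terms are $O(n^{-1}(\log n)^{-3/2})$.

Fix $\lambda'>\lambda$, $u>\sigma\sqrt{2\lambda'}/3$ and $\varepsilon,\theta\in(0,1)$. Let $N_j=\lceil(1+\varepsilon)^j\rceil$. For large $j$ write
$$N=N_j,\qquad q=q_N,\qquad g=\lceil\theta q\rceil,\qquad y=N^2/q^3\ge(\log N)/\lambda'.$$
Let $D$ be the maximum of $|S_i-S_{i'}|$ over $i,i'\le N$ with $|i-i'|\le g$. For $N_{j-1}<n\le N$, round $n$ and $q_n$ down to multiples $n'$ and $p'$ of $g$. Then
$$|R_n-R_{n',p'}|\le2qD+g\lceil q/g\rceil D\le4qD,$$
and at most $cN/q$ pairs $(n',p')$ arise.

Each $R_{n',p'}/q$ is a weighted sum of length $q$ with $\sum w_i^2\le q/3+1$. Since $3u^2/(2\sigma^2)>\lambda'/3$, inequality (5) gives, for some $\mu>\lambda'/3$,
$$\mathrm P\big(|R_{n',p'}|>uN\big)\le ce^{-\mu y}+cq^{8-a}N^{-4}.$$
To bound $\mathrm P(D>\varepsilon N/q)$, apply (6) on at most $cN/q$ intervals of length $2g$. If $\theta$ is small enough, each interval contributes a bound of the same form. Therefore
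$$\mathrm P\Big(\max_{N_{j-1}<n\le N}|R_n|>(u+4\varepsilon)N\Big)\le c\,(Ny)^{1/3}e^{-\mu y}+c\,\frac{q^{7-a}}{N^3}.$$
The first term is bounded by a negative power of $N$. The second is at most $c\sum_{N_j\le n<N_{j+1}}q_n^{7-a}n^{-4}$. Both are summable in $j$, so $\limsup|R_n|/n\le(1+\varepsilon)(u+4\varepsilon)$ almost surely. Let $\varepsilon\to0$, $u\downarrow\sigma\sqrt{2\lambda'}/3$ and $\lambda'\downarrow\lambda$, and use (10). ■

**Theorem 3** *Let $a>2$, and let $q_n$ satisfy (A3).*

*(a) If (1) holds, then $\Delta_n(s,t)\to0$ almost surely, for each $(s,t)$ and every sequence satisfying (A1) and (A2).*

*(b) If (1) fails, there is a sequence satisfying (A1) and (A2), with $C(k)$ nonincreasing, for which $\limsup_n|\Delta_n(0,0)|>0$ almost surely.*

**Proof:** Part (a) is Theorem 2(c) with $\lambda=0$. Points where $F(s)$ or $F(t)$ equals $0$ or $1$ cause no difficulty: (10) still holds, and $R_n$ either vanishes or is bounded as before.

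If the first condition in (1) fails, part (b) follows from Theorem 2(b), applied to independent variables uniform on $[-1,1]$. If the first condition holds and the second fails, then $a<5/2$, and the required sequence is built in the next section. ■

## 4 An example

Let $2<a<5/2$, and let $q_n$ satisfy (A3) and the first condition in (1), with $\sum_nq_n^{7-a}n^{-4}=\infty$. We construct a sequence as in Theorem 3(b), for which in fact
$$\liminf_{n\to\infty}\Delta_n(0,0)=-\infty\qquad a.s.\tag{11}$$
By Theorem 2(a), the error nevertheless tends to zero in probability.

*The parameters.* Put $\ell_j=q_{2^j}$ and $p_j=\ell_j^{7-a}2^{-3j}$. By monotonicity, $\sum_jp_j=\infty$. Discard the indices with $\ell_j<2^{0.55j}$, which contribute a convergent series. Among the remaining indices whose $\ell_j$ lie in the same interval $[2^i,2^{i+1})$, keep only the smallest one, $j$ say. The others satisfy $p_{j'}\le32\cdot8^{j-j'}p_j$, so the series still diverges. From now on $j$ runs over the retained indices.

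Choose $\omega_j\to\infty$ with $1\le\omega_j\le j$ and $\sum_jp_j\omega_j^{-4}=\infty$, and set
$$h_j=\omega_j2^j\ell_j^{-2},\qquad\rho_j=\ell_j^{-1-a}h_j^{-4}=2^{-j}p_j\omega_j^{-4}.$$
After dropping finitely many indices, we have $h_j\le1/3$ and $\ell_j\le2^{2j/3}$. It follows that
$$\rho_j2^{2j/3}\le2^{-2(a-2)j/3},\qquad\rho_j\ell_j^2h_j^2\le2^{-2(a-2)j/3}.\tag{12}$$

*The sequence.* Let $P_{j,n}$, $n\in\mathbb Z$, be Poisson variables with mean $\rho_j$, and let $Y_i$ be uniform on $[-1,1]$, all independent. Define
$$H_i=\max\{h_j:\ P_{j,n}\ge1\text{ for some }n\text{ with }n-\ell_j<i\le n\},\qquad X_i=Y_i-\tfrac12\big(3H_i-|Y_i|\big)_+ ,$$
with $\max\emptyset=0$. By (12), $\sum_j\rho_j\ell_j<\infty$. Hence the maximum is almost surely over a finite set, and $\pi_0=\mathrm P(H_0=0)>0$.

The sequence $X_i$ is strictly stationary. It is associated, being an increasing function of the independent variables $Y_i$ and $-P_{j,n}$. The slope of $X_i$ in $Y_i$ is at least $1/2$, so its density is at most $1$. Thus (A1) holds. Moreover,
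$$X_i\le0\iff Y_i\le H_i,\qquad\mathrm E(X_i\mid H_i)=-\tfrac94H_i^2 .$$

*The covariances.* For $r\in\{1,2\}$ and $u\ge0$, put $\nu_k(u)=\sum_{j:\,h_j^r>u}\rho_j(\ell_j-k)_+$. Counting the Poisson variables that affect both $H_0$ and $H_k$, and using Hoeffding's identity,
$$\mathrm{Cov}(H_0^r,H_k^r)=\int_0^\infty\!\!\int_0^\infty\mathrm P(H_0^r\le u)\,\mathrm P(H_0^r\le v)\,\big(e^{\nu_k(u\vee v)}-1\big)\,du\,dv .\tag{13}$$
This is nonincreasing in $k$. The integrand equals $\mathrm P(H_0^r\le u,H_k^r\le v)(1-e^{-\nu_k(u\vee v)})$, which is at most $\nu_k(u\vee v)$. Therefore
$$\mathrm{Cov}(H_0^r,H_k^r)\le\sum_j\rho_j(\ell_j-k)_+\,h_j^{2r}.\tag{14}$$
For $k\ge1$ we have $C(k)=\frac{81}{16}\mathrm{Cov}(H_0^2,H_k^2)$. So $C(k)$ is nonincreasing, and $C(k)\le c\sum_{\ell_j>k}\ell_j^{-a}\le ck^{-a}$, because each dyadic interval contains at most one $\ell_j$. This is (A2).

*Failure of strong consistency.* Take $s=t=0$, so that $F(0)=(1+\mathrm EH_0)/2$. Let $\mathcal F_j$ be generated by the $P_{j,n}$, $n\in\mathbb Z$. Let $A_j$ be the event that $P_{j,n}\ge1$ for some $2^j\le n<2^{j+1}$. These events are independent, and $\sum_j\mathrm P(A_j)=\infty$ because $\sum_j2^j\rho_j=\infty$. On $A_j$, let $n$ be the first such index, and put $q=q_n\ge\ell_j$.

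Write $H_i=\max(H_i',H_i'')$, where $H_i''$ comes from the index $j$ and $H_i'$ from all the others. Then $\mathrm EH_0\le\mathrm EH_0'+\rho_j\ell_jh_j$. On $A_j$, for $i\le n$, this gives
$$\mathrm E(\xi_i(0)\mid\mathcal F_j)\ge\tfrac12h_j\big(\pi_0I\{i>n-\ell_j\}-\rho_j\ell_j\big).$$
The weights in $R_{n,q}$ add up to at most $q^2$, and the last $\ell_j$ of them add up to at least $\ell_jq/2$. By (12), $\rho_jq\to0$. So for large $j$, on $A_j$,
$$\mathrm E(R_{n,q}\mid\mathcal F_j)\ge\tfrac12h_j\ell_jq\,\big(\tfrac12\pi_0-\rho_jq\big)\ge\tfrac18\pi_0\,\omega_j2^j .$$
By (2), the conditional covariance of $\xi_i(0)$ and $\xi_{i+k}(0)$, $k\ge1$, is at most $\frac14\mathrm{Cov}(H_0',H_k')$. By (14) for $H'$ with $r=1$, and by (12), these bounds have a sum over $k$ that is bounded in $j$. Hence $\mathrm{Var}(R_{n,q}\mid\mathcal F_j)\le cq^3\le c4^j$. Chebyshev's inequality now gives
$$\mathrm P\big(R_{n,q}/n<\tfrac1{32}\pi_0\,\omega_j\ \big|\ \mathcal F_j\big)\le c\,\omega_j^{-2}\qquad\text{on }A_j .$$

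Given $K$ and $j_0$, choose finitely many indices $j\ge j_0$ with $K\le\sum\mathrm P(A_j)\le K+1$. With probability at least
$$1-e^{-K}-c(K+1)\sup_{j\ge j_0}\omega_j^{-2},$$
one of these $A_j$ occurs and the corresponding $n$ satisfies $R_{n,q_n}/n\ge\pi_0\omega_j/32$. Letting $j_0\to\infty$ and then $K\to\infty$, we find that $\limsup_nR_{n,q_n}/n=\infty$ almost surely. By (10), this proves (11) and completes the proof of Theorem 3. ■

The same construction shows why $a>2$ is assumed. Take $\ell_j=2^j$, $\rho_j=j^{-2}2^{-j}$ and $h_j=j^{1/2}2^{-j/2}$, for all large $j$. Then (14) gives $C(k)=O(k^{-2})$. The integrand in (13) is at least $\pi_0^2\,\nu_k(u\vee v)$, so
$$\sum_{k\ge1}\varphi_k(0,0)=\frac14\sum_{k\ge1}\mathrm{Cov}(H_0,H_k)\ge\frac{\pi_0^2}{16}\sum_j\rho_j\ell_j^2h_j^2=\frac{\pi_0^2}{16}\sum_j\frac1j=\infty .$$

Finally, condition (1) belongs to the estimator of [7], and is not a bound for all estimators. If each indicator is centered by $F_n$ before the products are averaged, the terms $R_{n,q}$ and $L_q$ disappear from (4). Under (A1)–(A3), Lemma 6 and (9) then give pointwise strong consistency whenever $q_n=O(n^{2/3})$, and in particular for the example above.
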